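# The Cluster Description Problem – A Short Proof of Intractability

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that items have been divided into clusters and that each item carries some tags. We would like to give each cluster its own set of tags, so that every item carries a tag from its cluster's set and no tag serves two clusters. Davidson, Gourru and Ravi showed that deciding whether this is possible is **NP**-complete, even with two clusters and at most three tags per item. We give a shorter proof of this theorem. A circuit of NAND gates can itself be read as an instance: the nodes are the tags, the wires form one cluster and the gates form the other. The only result we assume is the Cook–Levin theorem for circuits. The proof needs neither 3SAT nor variable gadgets.

## 1 Introduction and Motivation

The cluster description problem [4] asks for an explanation of a given clustering in terms of tags, such as the hashtags used by the members of an online community. Its basic complexity result [4, Theorem 3.1] says that even the existence of an explanation is hard to decide. This note looks for the most direct reason.

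A small example shows the idea. Take the two clusters below, where each item is shown by its tag set.

| Cluster | Items |
|---|---|
| $C_1$ | $\{x,z\},\ \{y,z\},\ \{z,o\},\ \{o\}$ |
| $C_2$ | $\{x,y,z\},\ \{z,o\}$ |

The first cluster must use $o$. The second must then use $z$, which forces the first to use $x$ and $y$. Write 1 for the tags of the first cluster and 0 for the tag of the second. We have just found the input on which the circuit $z=\mathrm{NAND}(x,y)$, $o=\mathrm{NOT}(z)$ outputs 1. The first row of the table lists the wires of this circuit, and the second row lists its gates. The same reading works for every NAND circuit.

Section 2 discusses earlier work. Section 3 gives the proof and compares it with the alternatives. Section 4 records a consequence and concludes. Our contributions are the following.

(1) We prove the theorem of [4], with two clusters and at most three tags per item, directly from circuit satisfiability (Theorem 3.2).

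(2) From the same construction we recover a second result of [4]: describing a single cluster is **NP**-complete when given pairs of tags may not be used together (Corollary 4.1).

## 2 Related Work

The proof in [4] reduces from 3SAT. It creates two tags for each variable and an item that ties them together. It then builds descriptors from a satisfying assignment, proves a consistency claim, and decodes an assignment from arbitrary descriptors. Sambaturu et al. [10] reuse this reduction to obtain an inapproximability result.

The theorem can also be quoted from older results. If tags are read as variables, the two-cluster problem is satisfiability with every clause all-positive or all-negative. This Monotone SAT problem is **NP**-complete [5], even with three literals per clause [7]. The case of two clusters with identical tag sets is Set Splitting [8]. Both observations take one line, but each cites the hardness of the very problem in question, or of a special case. The work remains inside the citation.

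The ingredients of our proof are classical. Expressing a circuit by local constraints on its gates is due to Tseitin [11]. In clause form, the constraints we use for a NAND gate are

$$(x\vee z),\qquad (y\vee z),\qquad (\bar x\vee\bar y\vee\bar z).$$

They appear in expositions of the Cook–Levin theorem, such as Regan's [9]. That none of them mixes signs may well be folklore. A closely related link between propositional logic and kernels of digraphs is studied in [2]. What we add is the observation that these constraints are already the items of two clusters, so that the passage through 3SAT can be dropped.

## 3 The Cluster Description Problem

An instance consists of a finite set $T$ of tags and a finite set of items, partitioned into clusters $C_1,\dots,C_k$. Each item has a tag set contained in $T$, and different items may have the same tag set. A set of tags **covers** an item if it meets the item's tag set. The **Disjoint Tag Descriptor Feasibility** (DTDF) problem asks for **descriptors** $T_1,\dots,T_k\subseteq T$ such that

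(a) $T_j$ covers every item of $C_j$, for each $j$, and

(b) no tag lies in two descriptors.

### 3.1 Complexity of DTDF

We use one external result.

**Theorem 3.1 (Cook–Levin [3, 6]; see [1, Section 6.1])** *Given a Boolean circuit with two-input AND and OR gates, NOT gates and one output, it is **NP**-hard to decide whether some input makes the output 1.*

A NAND gate has value 0 if all of its predecessors have value 1, and has value 1 otherwise. Writing $N$ for such a gate, we have

$$\neg x=N(x),\qquad x\wedge y=N(N(x,y)),\qquad x\vee y=N(N(x),N(y)).$$

So we may assume that every gate is a NAND gate with one or two predecessors, at the cost of at most tripling the number of gates. We may also assume that the output node $o$ is a gate, by appending two negations if necessary.

The **nodes** of the circuit are its inputs and its gates. There is a **wire** from each predecessor of a gate to that gate. There is also an output wire, whose only end node is $o$.

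**Theorem 3.2** *DTDF is **NP**-complete, even with two clusters and at most three tags per item.*

**Proof:** Conditions (a) and (b) can be checked in polynomial time, so DTDF is in **NP**. Given a NAND circuit, let $T$ be its set of nodes and form two clusters.

- The items of $C_1$ are the wires. Each is tagged with its end nodes.
- The items of $C_2$ are the gates. Each is tagged with itself and its predecessors.

This takes polynomial time, and no item has more than three tags.

Adding unused tags to $T_1$ preserves (a) and (b), so it suffices to consider pairs $(T_1,T_2)$ that partition $T$. Such a pair is a labeling of the nodes, with 1 on $T_1$ and 0 on $T_2$. A wire is covered when one of its tags has label 1, and a gate is covered when one of its tags has label 0. Hence, for each gate $z$:

- The wires entering $z$ are all covered iff *$z$ is 1 whenever some predecessor is 0*.
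- The gate $z$ is covered iff *$z$ is 0 whenever all predecessors are 1*.

Together these conditions say that $z$ is the NAND of its predecessors. The output wire is covered iff $o$ is 1. Thus the labelings that cover every item are exactly the evaluations of the circuit with output 1. Descriptors therefore exist iff the circuit is satisfiable, and Theorem 3.1 gives **NP**-hardness. ∎

### 3.2 Comparison with Earlier Proofs

The argument is shorter than that of [4] in two ways.

First, it has fewer parts. No tag is duplicated, so no item is needed to keep two copies consistent and no consistency claim has to be proved. A partition of the tags is already an assignment, so a single equivalence replaces the separate encoding and decoding arguments.

Second, it assumes less. The proof in [4] starts from the hardness of 3SAT, which is obtained from the Cook–Levin theorem by a further reduction. The shortcuts of Section 2 start from the hardness of Monotone 3SAT or Set Splitting. Each of these three problems is a special case of circuit satisfiability, so each of these assumptions immediately implies Theorem 3.1.

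Theorem 3.1 says nothing about the sizes or signs of constraints. Both restrictions, three tags and two clusters, come from the construction above. Indeed, reading its items as clauses proves that 3SAT and Monotone 3SAT, with at most three literals per clause, are **NP**-hard. For our proof these are by-products.

## 4 Additional Results and Conclusion

An `Apart` constraint is a pair of tags that may not both occur in a descriptor. The following result is proved by a separate reduction from 3SAT in the supplement of [4].

**Corollary 4.1** *Deciding whether a single cluster has a descriptor that obeys a given set of `Apart` constraints is **NP**-complete, even with at most three tags per item.*

**Proof:** A proposed descriptor can be checked in polynomial time. For hardness, take the instance built in Theorem 3.2 and keep only the cluster $C_2$. Delete the tag $o$, and declare the two ends of each wire not incident with $o$ to be `Apart`.

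A set $Q\subseteq T$ avoids $o$ and obeys these constraints iff $T\setminus Q$ covers every wire. So $Q$ is a valid descriptor for the new instance iff $(T\setminus Q,\,Q)$ solves the original one. By the proof of Theorem 3.2, such a $Q$ exists iff the circuit is satisfiable. ∎

Both results have the same source. Covering the wires enforces one half of the definition of a NAND gate, and covering the gates with the remaining tags enforces the other half.
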